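\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\def\RB{{\mathbb R}}
\def\CB{{\mathbb C}}
\def\VM{{\mathcal V}}
\def\EM{{\mathcal E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Optimal Acceleration with Relative Gradient Errors\\ for Non-Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradients in machine learning are often rounded, compressed or rescaled, and are then accurate only up to a fixed fraction $\alpha<1$ of their norm. For non-convex functions with Lipschitz gradient and Hessian, $O(\epsilon^{-7/4})$ exact gradients suffice to find an $\epsilon$-stationary point. However, for a fixed $\alpha>0$ we know of no bound better than the $O(\epsilon^{-2})$ of gradient descent. In this paper, we determine the query complexity for every $\alpha\in(0,1)$. Up to a factor $\ln^2(1/\epsilon)$, it is of order
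\[
\epsilon^{-\frac32-\frac{\pi}{4(\pi-\arcsin\alpha)}}.
\]
The upper bound is attained by a deterministic method that uses no function values and tolerates adversarial errors. The lower bound holds for all randomized methods. Hence every fixed error level rules out the exponent $7/4$, and every fixed error level still allows a polynomial speedup over gradient descent.
\end{abstract}

\section{Introduction}
Training a neural network or fitting a low-rank model leads to a problem of the form
\begin{align}\label{problem}
\min_{x\in\RB^d} f(x),
\end{align}
where $f$ is smooth and non-convex. The usual goal is an $\epsilon$-stationary point, that is, a point $x$ with $\|\nabla f(x)\|\le\epsilon$. Often the method does not receive $\nabla f(x)$, but only a vector $g$ with a relative error~\cite{polyak}:
\begin{align}\label{oracle}
\|g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|,\qquad 0\le\alpha<1.
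\end{align}
For example, rounding each entry to a short mantissa gives~(\ref{oracle}) with $\alpha$ equal to the unit roundoff. Keeping the $k$ entries of largest magnitude gives $\alpha=\sqrt{1-k/d}$. Multiplication by an unknown, time-varying symmetric matrix with eigenvalues in $[a,1]$ gives $\alpha=\frac{1-a}{1+a}$ after rescaling. These errors are biased, so averaging does not remove them, and $\alpha$ does not decrease with $\epsilon$.

When the gradients are exact, problem~(\ref{problem}) is well understood. If only the gradient is Lipschitz, the $O(\epsilon^{-2})$ queries of gradient descent~(GD) are optimal~\cite{carmon1}. If the Hessian is Lipschitz too, momentum methods need $\tilde O(\epsilon^{-7/4})$ queries~\cite{guilty,jin}, and restarts remove the logarithms~\cite{lilin}. For deterministic methods, the lower bound $\Omega(\epsilon^{-12/7})$ of~\cite{carmon2} has recently been raised to $\Omega(\epsilon^{-7/4})$~\cite{zhou}.

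When the gradients satisfy~(\ref{oracle}), GD still needs only $O(\epsilon^{-2})$ queries, because $-g$ is a descent direction. Acceleration has been studied for convex problems. For condition number $K$, the accelerated rate is kept when $\alpha=O(K^{-1/2})$~\cite{gannot,kornilov}. The best bounds that we know are $O(\sqrt K+\alpha^2K)$ queries per digit of accuracy, for $\alpha$ bounded away from one~\cite{vtg,longtails}. At a fixed $\alpha>0$ this is the order of GD. In the other direction, Vasin and Gasnikov~\cite{vg} prove that linear-span methods need $\Omega(K^p)$ queries per digit on strongly convex quadratics, where
\begin{align}\label{exponent}
p=\frac{\pi}{2(\pi-\arcsin\alpha)}=\frac{\pi}{\pi+2\arccos\alpha}\in\Big[\frac12,1\Big).
\end{align}
They leave the optimal dependence on the error level open.

For non-convex problems with a Lipschitz Hessian, these works do not decide whether any method beats $\epsilon^{-2}$ at a fixed $\alpha>0$, or whether $\epsilon^{-7/4}$ remains possible. The existing accelerated methods also give little guidance. Many of them test function values or search for negative curvature. The oracle~(\ref{oracle}) returns no values, and it can hide negative curvature for exponentially many queries (Proposition~\ref{prop:saddle}).

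In this paper, we answer both questions by finding the optimal exponent for every $\alpha$. Our results are the following:
\begin{itemize}
\item A deterministic method, Ces\`aro gradient descent~(CGD), finds an $\epsilon$-stationary point with $O(\epsilon^{-(3+p)/2}\ln^2(1/\epsilon))$ queries. The errors may be adversarial, and no function values are used.
\item Every randomized method needs $\Omega(\epsilon^{-(3+p)/2})$ queries. So does every deterministic method that also sees exact function values.
\item Up to the squared logarithm, the two bounds also agree in the initial gap and in both Lipschitz constants. For instance, the optimal rate is $\epsilon^{-9/5}$ at $\alpha=1/2$ and $\epsilon^{-11/6}$ at $\alpha=1/\sqrt2$.
\item The guarantee cannot be extended to second-order stationary points, which require $e^{\Omega(\alpha^2d)}$ queries.
\end{itemize}

\section{Preliminary}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and the initial point is $0$.

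\begin{assumption}\label{ass:smooth}
The function $f$ is twice differentiable, $f(0)-\inf f\le\Delta$, and for all $x,y$,
\[
\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|.
\]
\end{assumption}

\begin{assumption}\label{ass:oracle}
A query at $x$ returns a vector $g$ that satisfies~(\ref{oracle}).
\end{assumption}

The method knows $L,\rho,\alpha$ and $\epsilon$. In the upper bound, a reply may depend arbitrarily on the history. In the lower bounds, it is a fixed function of $x$. We state the bounds in terms of
\begin{align}\label{params}
M=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad \kappa=\frac{L}{\sqrt{\rho\epsilon}},
\end{align}
and take $\epsilon$ small enough that $M,\kappa\ge1$. In this notation GD needs $O(M\kappa)$ queries, and acceleration with exact gradients needs $O(M\kappa^{1/2})$. We will show that the complexity under~(\ref{oracle}) is governed by
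\[
M\kappa^p=\Delta\,L^p\rho^{(1-p)/2}\,\epsilon^{-(3+p)/2}.
\]

The first lemma restates~(\ref{oracle}) with the reply as the reference vector. It also bounds the inner product of two vectors that are close to a common reference.

\begin{lemma}\label{lem:ball}
(a) Condition~(\ref{oracle}) implies $\|(1-\alpha^2)\nabla f(x)-g\|\le\alpha\|g\|$.

(b) Any vectors $u,v,h$ satisfy $2\ip{u}{v}\ge\|h\|^2-\|u-h\|^2-\|v-h\|^2$.
\end{lemma}
\begin{proof}
Expanding the squares gives
\[
\|(1-\alpha^2)\nabla f(x)-g\|^2-\alpha^2\|g\|^2=(1-\alpha^2)\big(\|g-\nabla f(x)\|^2-\alpha^2\|\nabla f(x)\|^2\big)\le0.
\]
In (b), the left side minus the right side equals $\|u+v-h\|^2$.
\end{proof}

\section{Ces\`aro Gradient Descent for Non-Convex Problems}
CGD is given in Algorithm~\ref{alg:cgd}. Its parameters are
\begin{align}\label{tuning}
\begin{gathered}
\ell=\ln(e\kappa),\qquad \delta=\frac{1-\alpha}{4\ell},\qquad \nu=\frac{\arccos(\alpha+2\delta)}{\pi}\in\Big(0,\frac12\Big),\\
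\eta=\frac{\delta}{8L},\qquad \epsilon_0=(1-\alpha)\epsilon,\qquad r=\sqrt{\frac{\delta\epsilon_0}{6\rho}},\qquad W=\frac{2r}{3\eta\epsilon_0}.
\end{gathered}
\end{align}
Its weights $a_k>0$ and $w_t\ge1$ are defined by
\begin{align}\label{weights}
\sum_{k\ge0}a_kz^k=(1-z)^{-\nu},\qquad w_t=\sum_{k=0}^ta_k=\prod_{k=1}^t\Big(1+\frac\nu k\Big).
\end{align}
The product formula holds because $w_t$ is the coefficient of $z^t$ in $(1-z)^{-1-\nu}$.

\begin{algorithm}[!h]
\caption{CGD}\label{alg:cgd}
\begin{algorithmic}
\STATE Initialization: $y=0$, parameters as in~(\ref{tuning}) and~(\ref{weights});
\FOR{each epoch}
\STATE $y_0=y$;
\FOR{$t=0,1,2,\ldots$}
\STATE $z_t=y_t-\eta\sum_{s<t}a_{t-s}h_s$;
\STATE $x_t=\frac1{w_t}\Big(\frac{y_t+z_t}{2}+\sum_{s<t}a_{t-s}\frac{y_s+y_{s+1}}2\Big)$;
\STATE Query $x_t$ and receive $g_t$. If $\|g_t\|\le\epsilon_0$, return $x_t$;
\STATE $h_t=w_tg_t$ and $y_{t+1}=z_t-\eta h_t$;
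\STATE If $\sum_{s\le t}\|h_s\|^2\ge W\epsilon_0^2$, set $y=y_{t+1}$ and end the epoch;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix an epoch and let $\bar y_t=(y_t+y_{t+1})/2$. Since $a_0=1$, the \emph{write sequence} $\{y_t\}$ and the \emph{read sequence} $\{\bar x_t\}$ satisfy
\begin{align}
y_{t+1}&=y_t-\eta\sum_{s\le t}a_{t-s}h_s,\label{write}\\
\bar x_t&:=\frac1{w_t}\sum_{s\le t}a_{t-s}\bar y_s=x_t-\frac\eta2g_t.\label{read}
\end{align}
Thus $\bar x_t$ is the Ces\`aro mean of order $\nu$ of the midpoints. The query $x_t$ is the part of this mean that is known before $g_t$ arrives. For $\nu=0$ the method would be GD.

Proving descent along one sequence while gradients are taken along another is a technique from the analysis of lock-free stochastic gradient methods~\cite{mania,zhao}. There the gap between the sequences is bounded as an error. Here it is large by design, and we account for it exactly. Power-law memory has also been used to accelerate stochastic gradient descent on quadratics~\cite{yarotsky}.

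Let $S$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere, and let $A=I-S$. Powers of $A$ are defined by the binomial series, which is finite because $S^n=0$. These matrices act on the time index of a sequence $h=(h_0,\ldots,h_{n-1})$ of vectors, so that $(A^{-\nu}h)_t=\sum_{s\le t}a_{t-s}h_s$. For sequences we use the inner product $\ip{h}{k}=\sum_t\ip{h_t}{k_t}$.

The next lemma is a form of Kato's inequality for fractional powers of accretive operators~\cite{kato}.\footnote{Lemmas~\ref{lem:kato}, \ref{lem:local} and~\ref{lem:block} are proved in the appendix.} Its bound does not depend on $n$.

\begin{lemma}\label{lem:kato}
For $0\le\nu<1/2$, the matrix $\Gamma=(A^\nu)^TA^{-\nu}$ satisfies $\|\cos(\pi\nu)\Gamma-I\|\le\sin(\pi\nu)$.
\end{lemma}

So $\Gamma$ turns a sequence by an angle of at most $\pi\nu$, and the oracle turns it by at most $\arcsin\alpha$. Our choice of $\nu$ keeps the sum of these angles just below $\pi/2$. This gives descent on every quadratic, whatever the signs of its eigenvalues.

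\begin{lemma}\label{lem:quadratic}
Let $q$ be any quadratic function. Suppose that~(\ref{write}) and
\begin{align}\label{close}
\|(1-\alpha^2)\nabla q(\bar x_t)-g_t\|\le(\alpha+\delta)\|g_t\|
\end{align}
hold for $0\le t<n$. Then $q(y_n)\le q(y_0)-\frac{\eta\delta}{2}\|h\|^2$.
\end{lemma}
\begin{proof}
Let $k_t=w_t\nabla q(\bar x_t)$. Since $\nabla q$ is affine, (\ref{read}) gives $k_t=\sum_{s\le t}a_{t-s}\nabla q(\bar y_s)$, that is, $\nabla q(\bar y_t)=(A^\nu k)_t$. The midpoint rule is exact for quadratics, so
\[
q(y_n)-q(y_0)=\sum_{t<n}\ip{\nabla q(\bar y_t)}{y_{t+1}-y_t}=-\eta\ip{A^\nu k}{A^{-\nu}h}=-\eta\ip{k}{\Gamma h}.
\]
Let $\chi=\cos(\pi\nu)=\alpha+2\delta$. By~(\ref{close}) and Lemma~\ref{lem:kato},
\[
\|(1-\alpha^2)k-h\|^2\le(\alpha+\delta)^2\|h\|^2,\qquad \|\chi\Gamma h-h\|^2\le(1-\chi^2)\|h\|^2.
\]
Lemma~\ref{lem:ball}(b) now gives
\[
2(1-\alpha^2)\chi\ip{k}{\Gamma h}\ge\big(\chi^2-(\alpha+\delta)^2\big)\|h\|^2\ge\delta\chi\|h\|^2.
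\]
Hence $\ip{k}{\Gamma h}\ge\frac\delta2\|h\|^2$.
\end{proof}

To pass from quadratics to $f$, we use that epochs are short and stay near their starting point.

\begin{lemma}\label{lem:local}
If an epoch reaches the query $x_t$, then $t<(2W)^{1/(1+2\nu)}$, and $y_t,z_t,x_t$ all lie within distance $r$ of $y_0$.
\end{lemma}

\begin{theorem}\label{the:epoch}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:oracle}, every epoch of CGD either returns an $\epsilon$-stationary point or ends at a point $y_n$ with
\[
f(y_n)\le f(y_0)-\frac{\delta\epsilon_0r}{6}.
\]
\end{theorem}
\begin{proof}
The epoch is finite by Lemma~\ref{lem:local}. A returned point is $\epsilon$-stationary, because $(1-\alpha)\|\nabla f(x_t)\|\le\|g_t\|$. Suppose instead that the epoch ends after $n$ queries without returning. Then
\begin{align}\label{large}
\|g_t\|>\epsilon_0\quad(t<n),\qquad \|h\|>\epsilon_0,\qquad \eta\|h\|^2\ge\eta W\epsilon_0^2=\tfrac23\epsilon_0r.
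\end{align}
Let $q$ be the second-order Taylor polynomial of $f$ at $y_0$, and let $\varphi=f-q$. Then $\|\nabla^2\varphi\|\le2L$ everywhere. For $\|x-y_0\|\le r$ we also have
\begin{align}\label{taylor}
\|\nabla\varphi(x)\|\le\frac{\rho r^2}2=\frac{\delta\epsilon_0}{12},\qquad |\varphi(x)|\le\frac{\rho r^3}6=\frac{\delta\epsilon_0r}{36}.
\end{align}
By~(\ref{read}), Lemma~\ref{lem:local} and~(\ref{large}),
\[
\|\nabla q(\bar x_t)-\nabla f(x_t)\|\le\frac{L\eta}2\|g_t\|+\frac{\delta\epsilon_0}{12}\le\delta\|g_t\|.
\]
Together with Lemma~\ref{lem:ball}(a), this gives~(\ref{close}). Lemma~\ref{lem:quadratic} therefore yields $q(y_n)\le f(y_0)-\frac{\eta\delta}2\|h\|^2$.

The last point $y_n$ may lie outside the ball of radius $r$. But $z_{n-1}$ lies inside, and $\|y_n-z_{n-1}\|\le\eta\|h\|$. Hence
\begin{align*}
\varphi(y_n)&\le\frac{\delta\epsilon_0r}{36}+\frac{\delta\epsilon_0}{12}\,\eta\|h\|+L\eta^2\|h\|^2\\
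&\le\Big(\frac1{24}+\frac1{12}+\frac18\Big)\eta\delta\|h\|^2=\frac{\eta\delta}4\|h\|^2.
\end{align*}
The first line expands $\varphi$ at $z_{n-1}$ and applies~(\ref{taylor}). The second applies~(\ref{large}) and $L\eta=\delta/8$. Adding the bounds on $q$ and $\varphi$ gives
\[
f(y_n)-f(y_0)\le-\frac{\eta\delta}4\|h\|^2\le-\frac{\delta\epsilon_0r}6.\qedhere
\]
\end{proof}

\subsection{Query Complexity}
\begin{theorem}\label{the:upper}
Let $0\le\alpha<1$ and $M,\kappa\ge1$. Under Assumptions~\ref{ass:smooth} and~\ref{ass:oracle}, CGD returns an $\epsilon$-stationary point after at most
\[
\frac{2000\,\ln^2(e\kappa)}{(1-\alpha)^4}\,M\kappa^p
\]
queries.
\end{theorem}
\begin{proof}
Let $\lambda=\ell/(1-\alpha)^2\ge1$. Then
\[
\delta\epsilon_0=\frac{\epsilon}{4\lambda},\qquad r=\sqrt{\frac{\epsilon}{24\lambda\rho}},\qquad W=\frac{64}{3\sqrt{24}}\sqrt\lambda\,\kappa\le\frac92\sqrt\lambda\,\kappa.
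\]
By Theorem~\ref{the:epoch}, the number of epochs is at most
\[
1+\frac{6\Delta}{\delta\epsilon_0r}=1+(24\lambda)^{3/2}M\le119\lambda^{3/2}M.
\]
For the length of an epoch, note that $\chi=\alpha+2\delta$ satisfies $1-\chi^2\ge1-\chi\ge(1-\alpha)/2$. By the mean value theorem,
\[
\frac1{1+2\nu}-p\le\frac1p-(1+2\nu)=\frac2\pi(\arccos\alpha-\arccos\chi)\le\frac{4\delta}{\pi\sqrt{1-\chi^2}}\le\frac1{2\ell}.
\]
Thus $\kappa^{1/(1+2\nu)}\le\sqrt e\,\kappa^p$. By Lemma~\ref{lem:local}, an epoch makes at most $1+9\sqrt{e\lambda}\,\kappa^p\le16\sqrt\lambda\,\kappa^p$ queries. The product of the two bounds is at most $2000\lambda^2M\kappa^p$.
\end{proof}

Since $p<1$, CGD is polynomially faster than GD at every fixed error level.

\section{Lower Bounds for Non-Convex Problems}
We now show that $M\kappa^p$ cannot be improved. The hard function is a chain of about $M$ quadratic blocks, and each block takes about $\kappa^p$ queries to cross. The gates between the blocks follow~\cite{carmon1}, and a chain of blocks is also used for the exact-gradient bound in~\cite{zhou}. The random embedding is as in~\cite{ws,carmon1}. Here the oracle spends a small part of its error on ignoring accidental correlations with undiscovered directions, which is what lets the bound cover randomized methods.

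The following lemma supplies one block. Its proof uses the lens-shaped spectrum and the conformal map of~\cite{vg}. We add a weight that keeps $\|v\|$ bounded independently of $b$. This is needed for the chain to have a Hessian Lipschitz constant independent of $\kappa$.

\begin{lemma}\label{lem:block}
Let $0<\theta<\pi/2$ and $p_\theta=\frac{\pi}{2(\pi-\theta)}$. Let $b>1$, and let $N$ be an integer with $1\le N\le b^{p_\theta}/4$. There are a finite-dimensional real Euclidean space $E$, a symmetric map $H$ and a linear map $Q$ on $E$, and vectors $u,v\in E$ such that
\begin{gather*}
I\preceq H\preceq\frac{b}{\cos\theta}I,\qquad \|Q\|\le1,\qquad \|Q-I\|\le\sin\theta,\qquad \|u\|\le1,\qquad \|v\|\le\frac{32}{\cos\theta},\\
\ip{u}{H^{-1}v}=2,\qquad \ip{u}{(QH)^kQv}=0\quad\text{for }0\le k<N.
\end{gather*}
\end{lemma}

Fix $\alpha\in(0,1)$, and put $b=\kappa\sqrt{1-\alpha^2}$ and $V=32/\sqrt{1-\alpha^2}$. Assume that $b\ge64$. Choose $\theta<\arcsin\alpha$ so close to $\arcsin\alpha$ that $b^{p_\theta}\ge b^p/2$, and apply Lemma~\ref{lem:block} with $N=\lfloor b^{p_\theta}/4\rfloor$. Then $I\preceq H\preceq\kappa I$ and $\|v\|\le V$.

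We use two smooth functions on $\RB$. The function $\Psi$ is non-decreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. The function $\Phi$ is non-negative, and its derivative has compact support, takes values in $[0,1]$, and equals $1$ on $[-3V^2,3V^2]$. For $y=(y_1,\ldots,y_m)\in E^m$, write $s_i=\ip{u}{y_i}$ and $s_0=1$, and define
\[
F(y)=\frac12\sum_{i=1}^m\ip{y_i}{Hy_i}-G(y),\qquad G(y)=\sum_{i=1}^m\Psi(s_{i-1})\,\Phi(\ip{v}{y_i}).
\]
The terms of $G$ with even $i$ depend on disjoint blocks, and so do those with odd $i$. Each term has bounded derivatives up to order three. Hence there is a constant $C\ge4$, depending only on $V$, such that
\begin{align}\label{Gbounds}
0\le G\le Cm,\qquad \|\nabla G\|\le C\sqrt m,\qquad \|\nabla^2G\|\le C,\qquad \nabla^2G\text{ is $C$-Lipschitz}.
\end{align}
The gradient of $F$ in block $i$ is
\begin{align}\label{blockgrad}
\nabla_iF(y)=Hy_i-\Psi(s_{i-1})\Phi'(\ip{v}{y_i})\,v-\Psi'(s_i)\Phi(\ip{v}{y_{i+1}})\,u,
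\end{align}
where the last term is absent for $i=m$.

\begin{lemma}\label{lem:gradient}
If $s_m<1$, then $\|\nabla F(y)\|>1$.
\end{lemma}
\begin{proof}
Let $i$ be the first index with $s_i<1$, so that $\Psi(s_{i-1})=1$. Write $\xi=\nabla_iF(y)$ and suppose that $\|\xi\|\le1$. By~(\ref{blockgrad}),
\[
y_i=H^{-1}(\phi v+\beta u+\xi),\qquad \phi=\Phi'(\ip{v}{y_i})\in[0,1],\qquad \beta\ge0.
\]
The Cauchy--Schwarz inequality gives $\ip{u}{H^{-1}u}\ge4/\ip{v}{H^{-1}v}\ge4/V^2$. Therefore
\[
1>s_i\ge2\phi+4\beta/V^2-1,
\]
so $\phi<1$ and $\beta<V^2/2$. It follows that $|\ip{v}{y_i}|\le V^2+2\beta+V\le3V^2$. This forces $\phi=1$, a contradiction.
\end{proof}

Let $T=mN$ and $K_k=\operatorname{span}\{(QH)^jQv:0\le j<k\}$. Define nested subspaces of $E^m$ by
\[
\VM_{(i-1)N+k}=E^{i-1}\times K_k\times\{0\}^{m-i}\quad(1\le i\le m,\ 0\le k<N),\qquad \VM_T=E^m.
\]
In particular, $\VM_0=\{0\}$. Let $P_j$ be the orthogonal projection onto $\VM_j$, and let $Q$ act on $E^m$ block by block.

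\begin{lemma}\label{lem:chain}
If $y\in\VM_j$ with $j<T$, then $s_m=0$ and $Q\nabla F(y)\in\VM_{j+1}$.
\end{lemma}
\begin{proof}
Write $j=(i-1)N+k$. Since $u\perp K_k$, we have $s_i=\cdots=s_m=0$. As $\Psi(0)=\Psi'(0)=0$, formula~(\ref{blockgrad}) shows that the gradient vanishes in all blocks after $i$. It also shows that $Q\nabla_iF(y)$ is a combination of $QHy_i$ and $Qv$, which both lie in $K_{k+1}$.
\end{proof}

\begin{theorem}\label{the:lower}
For every $\alpha\in(0,1)$ there is a constant $c>0$ with the following property. If $M,\kappa\ge1/c$ and $d$ is large enough, then for every randomized method that makes fewer than $cM\kappa^p$ queries there are a function $f$ and a fixed oracle $x\mapsto g(x)$, satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:oracle}, on which the output is $\epsilon$-stationary with probability at most $1/4$.

The same holds for deterministic methods that also receive the exact value $f(x)$ at each query. One constant $c$ serves for all $\alpha\in(0,1/2]$.
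\end{theorem}
\begin{proof}
Take $\kappa\ge C$ and $m=\lfloor M/C^{3/2}\rfloor\ge1$. Then $T\ge cM\kappa^p$ for a suitable $c$. All constants depend on $\alpha$ only through a lower bound on $\sqrt{1-\alpha^2}$, which gives the last claim.

\emph{The function.} Let $D=\dim E^m$. For a linear isometry $U:E^m\to\RB^d$, define
\[
f_U(x)=F(U^Tx)+\tfrac12\|x-UU^Tx\|^2,\qquad f(x)=\epsilon R\,f_U(x/R),\qquad R=\sqrt{C\epsilon/\rho}.
\]
By~(\ref{Gbounds}), the Hessian of $f$ has norm at most $2\kappa\epsilon/R\le L$ and Lipschitz constant at most $C\epsilon/R^2=\rho$. The initial gap is at most $\epsilon RCm\le\Delta$. Also $\nabla f(x)=\epsilon\nabla f_U(x/R)$, and~(\ref{oracle}) is invariant under this scaling. So it suffices to show that a point with $\|\nabla f_U\|\le1$ is hard to find.

\emph{The oracle.} Let $B=1+C\sqrt m$ and $\tau=(\alpha-\sin\theta)/(3\kappa B\sqrt T)$. For $x\in\RB^d$, write $y=U^Tx$. Let $j(x)$ be the largest $j\in\{1,\ldots,T\}$ with
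\begin{align}\label{progress}
\|(P_j-P_{j-1})y\|>\tau\|x\|,
\end{align}
and let $j(x)=0$ if there is none. Then $\hat y=P_{j(x)}y$ satisfies $\|y-\hat y\|\le\tau\sqrt T\|x\|$. The oracle returns the exact gradient if $j(x)=T$. Otherwise it returns
\begin{align}\label{reply}
g(x)=x-U\hat y+UQ\nabla F(\hat y).
\end{align}

We first show that
\begin{align}\label{notstationary}
j(x)<T\quad\Longrightarrow\quad\|\nabla f_U(x)\|>1.
\end{align}
The two parts of $\nabla f_U(x)=(x-Uy)+U\nabla F(y)$ are orthogonal, so $\|\nabla f_U(x)\|\ge\|\nabla F(y)\|$. Since $H\succeq I$, we also have $\|\nabla f_U(x)\|\ge\|x\|-C\sqrt m$. The second bound proves~(\ref{notstationary}) when $\|x\|>B$. When $\|x\|\le B$, Lemma~\ref{lem:chain} applied to $\hat y$ gives $\ip{u}{y_m}\le\|y-\hat y\|<1$. Then Lemma~\ref{lem:gradient} and the first bound prove~(\ref{notstationary}).

For $j(x)<T$, it follows that $\|x\|\le\|\nabla f_U(x)\|+C\sqrt m\le B\|\nabla f_U(x)\|$. Since $\nabla F$ is $2\kappa$-Lipschitz and $\|Q\|\le1$,
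\begin{align*}
\|g(x)-\nabla f_U(x)\|&=\big\|(y-\hat y)+Q(\nabla F(\hat y)-\nabla F(y))+(Q-I)\nabla F(y)\big\|\\
&\le\big(3\kappa\tau B\sqrt T+\sin\theta\big)\|\nabla f_U(x)\|=\alpha\|\nabla f_U(x)\|.
\end{align*}
So the oracle satisfies Assumption~\ref{ass:oracle}.

\emph{Randomized methods.} Draw $U$ uniformly at random. After padding with extra queries, denote the queries by $x_0,\ldots,x_{T-2}$ and the output by $x_{T-1}$. Consider an auxiliary run with the same random seed, in which $x_t$ is answered by~(\ref{reply}) but only the indices $j\le t$ are tested in~(\ref{progress}). By Lemma~\ref{lem:chain}, this answer depends only on $x_t$ and $UP_{t+1}$. By induction, $x_t$ in the auxiliary run depends only on the seed and $UP_t$.

Condition on the seed and $UP_t$. For each unit vector $e\perp\VM_t$, the vector $Ue$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. Hence
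\[
\mathbb E\big[\|(I-P_t)U^Tx_t\|^2\,\big|\,\text{seed},UP_t\big]\le\frac{D}{d-D}\|x_t\|^2.
\]
By Markov's inequality, $j(x_t)>t$ has probability at most $D/((d-D)\tau^2)$. Take $d\ge D+4TD/\tau^2$. Then with probability at least $3/4$ we have $j(x_t)\le t$ for all $t<T$. On this event the auxiliary run and the true run coincide, and the output fails by~(\ref{notstationary}). By averaging, some fixed $U$ has failure probability at least $3/4$.

\emph{Deterministic methods with function values.} Here we build $U$ during the run. When $x_t$ is announced, we extend $U$ from $\VM_t$ to $\VM_{t+1}$ by orthonormal columns that are orthogonal to the earlier columns and to $x_0,\ldots,x_t$. This is possible because $d\ge D+T$. The final $U$ satisfies $U^Tx_t\in\VM_t$ for all $t<T$. So $f_U(x_t)$ and $g(x_t)$ are determined by the columns already chosen. Also $j(x_t)\le t$, and the output fails by~(\ref{notstationary}).
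\end{proof}

Theorems~\ref{the:upper} and~\ref{the:lower} match up to the factor $\ln^2(e\kappa)$ and constants that depend only on $\alpha$. They also show how accurate the gradients must be. For $\alpha\le1/2$ their constants are absolute and $p=\frac12+\Theta(\alpha)$. Hence the rate $\epsilon^{-7/4}$ is attainable up to logarithmic factors if and only if $\alpha=O(\ln\ln\kappa/\ln\kappa)$.

\subsection{Second-Order Stationary Points}
With exact gradients, a randomly perturbed accelerated method also escapes strict saddle points, at an extra cost that is polylogarithmic in $d$~\cite{jin}. Under relative errors no method can do this.

\begin{proposition}\label{prop:saddle}
Let $0<\alpha<1$, $L=3$, $\rho=2$ and $\Delta=4$. For every randomized method that makes $n$ queries, there is an instance on $\RB^d$ satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:oracle} on which the output $x$ has $\|\nabla f(x)\|\le1$ and $\nabla^2f(x)\succeq-\frac12I$ with probability at most $2(n+1)e^{-\alpha^2d/32}$.
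\end{proposition}
\begin{proof}
Let $f(x)=\frac12\|x\|^2+2\cos\ip{u}{x}$ for a uniformly random unit vector $u$. On the cone $|\ip{u}{x}|\le\alpha\|x\|/4$ we have $\|x-\nabla f(x)\|\le\alpha\|x\|/2$, and hence $\|\nabla f(x)\|\ge\|x\|/2$. So the oracle may return $x$ on this cone. It returns the exact gradient elsewhere. A point of the cone with $\|\nabla f(x)\|\le1$ has $|\ip{u}{x}|\le1/2$, so that $u^T\nabla^2f(x)u\le1-2\cos\frac12<-\frac12$.

Now run the method with the replies $g(x)=x$. Its $n$ queries and its output are independent of $u$. By the bound for spherical caps, each lies outside the cone with probability at most $2e^{-\alpha^2d/32}$. If none does, this run is the true run and it fails. Averaging over $u$ completes the proof.
\end{proof}

\section{Conclusion}
We have shown that finding an $\epsilon$-stationary point of a function with Lipschitz gradient and Hessian, from gradients with relative error $\alpha$, takes $\tilde\Theta(\Delta L^p\rho^{(1-p)/2}\epsilon^{-(3+p)/2})$ queries, where $p=\pi/(2(\pi-\arcsin\alpha))$. The exponent of $1/\epsilon$ rises continuously from $7/4$ to $2$ as $\alpha$ goes from $0$ to $1$. The lower bound is for high dimension. The factor $\ln^2(e\kappa)$ between the two bounds, and the best dependence of the constants on $1-\alpha$, remain open.

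\begin{thebibliography}{99}
\bibitem{guilty} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. In \emph{ICML}, 2017.
\bibitem{carmon1} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{carmon2} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points II: First-order methods. \emph{Mathematical Programming}, 185, 2021.
\bibitem{gannot} O.~Gannot. A frequency-domain analysis of inexact gradient methods. \emph{Mathematical Programming}, 194, 2022.
\bibitem{jin} C.~Jin, P.~Netrapalli, and M.~I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. In \emph{COLT}, 2018.
\bibitem{kato} T.~Kato. Fractional powers of dissipative operators. \emph{Journal of the Mathematical Society of Japan}, 13, 1961.
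\bibitem{kornilov} N.~Kornilov, M.~Alkousa, E.~Gorbunov, F.~Stonyakin, P.~Dvurechensky, and A.~Gasnikov. Intermediate gradient methods with relative inexactness. \emph{Journal of Optimization Theory and Applications}, 207, 2025.
\bibitem{lilin} H.~Li and Z.~Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. In \emph{ICML}, 2022.
\bibitem{mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 27, 2017.
\bibitem{polyak} B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.
\bibitem{longtails} A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
\bibitem{vg} A.~Vasin and A.~Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
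\bibitem{vtg} A.~Vasin, A.~Tyurin, and A.~Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.
\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NIPS}, 2016.
\bibitem{yarotsky} D.~Yarotsky. Corner gradient descent. arXiv preprint, 2025.
\bibitem{zhao} S.-Y. Zhao, G.-D. Zhang, and W.-J. Li. Lock-free optimization for non-convex problems. In \emph{AAAI}, 2017.
\bibitem{zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv preprint, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:kato}}
\begin{proof}
We follow Kato's complex-analytic argument~\cite{kato}. For complex $\zeta$, let
\[
A^\zeta=\sum_{k<n}\binom\zeta k(-S)^k,\qquad X_\pm(\zeta)=A^\zeta\pm(A^\zeta)^T.
\]
These are entire functions of $\zeta$, and $A^\zeta A^{\zeta'}=A^{\zeta+\zeta'}$.

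For real $0\le s<1$, the matrix $I-A^s$ is a combination of $S,\ldots,S^{n-1}$ with non-negative coefficients whose sum is less than one. Since $\|S\|\le1$, we get $\re(u^*A^su)>0$ for all nonzero $u\in\CB^n$. Substituting $u=A^{-s}u'$ gives the same for $A^{-s}$. Hence, on the strip $|\re\zeta|<1/2$,
\[
\|X_+(\zeta)u\|^2-\|X_-(\zeta)u\|^2=4\re\big(u^*A^{\bar\zeta}A^\zeta u\big)=4\re\big(u^*A^{2\re\zeta}u\big)>0.
\]
So $X_+$ is invertible on the strip. The function $X_-X_+^{-1}$ is holomorphic there, has norm at most one, and vanishes at $\zeta=0$. The map $\zeta\mapsto\tan(\pi\zeta/2)$ takes the strip conformally onto the unit disk. The Schwarz lemma, applied to $u_1^*X_-X_+^{-1}u_2$ for unit vectors $u_1,u_2$, gives
\[
\|X_-(\nu)X_+(\nu)^{-1}\|\le\tan(\pi\nu/2).
\]
For $u=A^{-\nu}h$ we have $X_\pm(\nu)u=h\pm\Gamma h$. Therefore $\|h-\Gamma h\|\le\tan(\pi\nu/2)\|h+\Gamma h\|$. Squaring and rearranging gives
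\[
2\ip{h}{\Gamma h}\ge\chi\big(\|h\|^2+\|\Gamma h\|^2\big),\qquad \chi=\cos(\pi\nu).
\]
Consequently,
\[
\|\chi\Gamma h-h\|^2=\chi^2\|\Gamma h\|^2-2\chi\ip{h}{\Gamma h}+\|h\|^2\le(1-\chi^2)\|h\|^2.
\]
For sequences of vectors, we sum this inequality over the $d$ coordinates.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}
\begin{proof}
Neither stopping rule was triggered before step $t$. Hence $\sum_{s<t}\|h_s\|^2<W\epsilon_0^2$, and $\|h_s\|>w_s\epsilon_0$ for $s<t$. It follows that $\sum_{s<t}w_s^2<W$.

Since $1+\nu/k\ge(1+1/k)^\nu$, formula~(\ref{weights}) gives $w_s\ge(s+1)^\nu$. Therefore
\[
W>\sum_{s<t}(s+1)^{2\nu}\ge\frac{t^{1+2\nu}}{1+2\nu}\ge\frac{t^{1+2\nu}}2,
\]
which is the bound on $t$.

Summing~(\ref{write}) gives
\[
y_t-y_0=-\eta\sum_{s<t}w_{t-1-s}h_s,\qquad z_t-y_0=-\eta\sum_{s<t}w_{t-s}h_s.
\]
By~(\ref{weights}), $w_k\le\frac32w_{k-1}$. By the Cauchy--Schwarz inequality, both vectors have norm at most
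\[
\frac32\eta\Big(\sum_{s<t}w_s^2\Big)^{1/2}\Big(\sum_{s<t}\|h_s\|^2\Big)^{1/2}\le\frac32\eta W\epsilon_0=r.
\]
The same bound holds at all earlier steps. Finally, $x_t$ is a convex combination of $y_0,\ldots,y_t$ and $z_t$, so it lies in the same ball.
\end{proof}

\subsection{Proof of Lemma \ref{lem:block}}
\begin{proof}
\emph{The lens.} Let $\EM\subset\CB$ consist of $1$, $b$, and all points from which the segment $[1,b]$ is seen under an angle of at least $\pi-\theta$. This set is compact. For $z\in\EM$, the possibly degenerate triangle with vertices $1,z,b$ has $[1,b]$ as its longest side, and its angle at $1$ is at most $\theta$. Hence
\begin{align}\label{lens}
|b-z|\le b,\qquad 1\le|z|\le b,\qquad |\arg z|\le\theta\qquad(z\in\EM).
\end{align}
The M\"obius map $\omega=(1-z)/(b-z)$ takes the complement of $\EM$ in the Riemann sphere onto the sector $|\arg\omega|<\pi-\theta$. So $\zeta=\omega^{p_\theta}$ takes this complement conformally onto the right half-plane. We have $\zeta(0)=b^{-p_\theta}$, and $\zeta(z)=1+O(1/z)$ at infinity.

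\emph{Polynomial approximation of $1/z$.} Let $P$ be a complex polynomial of degree less than $N$, and define
\[
J(z)=\big(1-zP(z)\big)\Big(\frac{1-\zeta}{1+\zeta}\Big)^N\frac1{(1+b^{p_\theta}\zeta)^2}.
\]
This function is holomorphic outside $\EM$, including at infinity. It extends continuously to the boundary, with $J(b)=0$. At the other boundary points $\zeta$ is purely imaginary. There the middle factor has modulus one, and~(\ref{lens}) together with $2p_\theta\ge1$ gives
\[
|1+b^{p_\theta}\zeta|^2=1+\Big(\frac{b|z-1|}{|b-z|}\Big)^{2p_\theta}\ge\max\{1,|z-1|\}\ge\frac{|z|}2.
\]
By the maximum principle and the bound on $N$,
\[
2\max_{z\in\EM}\Big|\frac1z-P(z)\Big|\ge|J(0)|=\frac14\Big(\frac{1-b^{-p_\theta}}{1+b^{-p_\theta}}\Big)^N\ge\frac14\big(1-2Nb^{-p_\theta}\big)\ge\frac18.
\]
So in the supremum norm on $\EM$, the function $1/z$ is at distance at least $1/16$ from the polynomials of degree less than $N$.

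\emph{A finite certificate.} By the Hahn--Banach and Riesz representation theorems, there is a complex measure on $\EM$ of total variation one that annihilates these polynomials and integrates $1/z$ to a real number $\sigma\ge1/16$. By the polar decomposition of this measure, its vector of moments lies in the convex hull of the compact set
\[
\{\phi\cdot(z^{-1},1,z,\ldots,z^{N-1}):z\in\EM,\ \phi\in\CB,\ |\phi|=1\}.
\]
Hence there are finitely many points $z_j\in\EM$, unit complex numbers $\phi_j$, and weights $\mu_j>0$ summing to one, such that
\begin{align}\label{moments}
\sum_j\mu_j\phi_jz_j^{-1}=\sigma,\qquad \sum_j\mu_j\phi_jz_j^k=0\quad(0\le k<N).
\end{align}

\emph{The block.} Let $E$ have one complex coordinate for each $j$, and regard it as a real space with inner product $\ip{x}{y}=\re\sum_j\bar x_jy_j$. Write $\psi_j=\arg z_j$. Let $H$ and $Q$ multiply coordinate $j$ by
\[
H_j=\frac{|z_j|}{\cos\psi_j},\qquad Q_j=e^{i\psi_j}\cos\psi_j.
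\]
Then $Q_jH_j=z_j$ and $|Q_j-1|=|\sin\psi_j|$, so the bounds on $H$ and $Q$ follow from~(\ref{lens}). Set
\[
u_j=\bar\phi_j\sqrt{\mu_j},\qquad v_j=\frac{2\sqrt{\mu_j}}{\sigma Q_j}.
\]
Then $\|u\|=1$ and $\|v\|\le32/\cos\theta$. For every integer $k$,
\[
\ip{u}{(QH)^kQv}=\frac2\sigma\re\sum_j\mu_j\phi_jz_j^k.
\]
By~(\ref{moments}), this vanishes for $0\le k<N$. For $k=-1$ it gives $\ip{u}{H^{-1}v}=2$.
\end{proof}

\end{document}
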